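# Stagewise Sparse Unit-Rank Tensor Regression Beats Its Own Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse unit-rank tensor regression uses one entrywise $\ell_1$ penalty to make every factor of the coefficient sparse, and the stagewise algorithm SURF traces a path of local solutions. We ask how much accuracy would be gained by solving the problem globally, and find that accuracy would be lost. Consider $M$ Gaussian samples of an order-$N$ tensor of side $I$, with $s$-sparse factors and one prominent coefficient. Even with the best tuning parameter, the global minimizer has worst-case squared error of order $s^N\log I/M$, the rate of the LASSO. The best SURF iterate has worst-case error of order $s^2\log I/M$ at every order $N$. We prove matching upper and lower bounds for both rates. On a signal that is worst for the global minimizer, SURF attains the minimax order $s\log I/M$.

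## 1 Introduction

Tensor regression predicts a scalar $y$ from an order-$N$ feature tensor $X\in\mathbb R^{I\times\cdots\times I}$. With $M$ samples and $I^N$ unknown coefficients, some structure is needed. He et al. [1] assemble the coefficient from sparse unit-rank pieces, each fitted by

$$\min_W\ \Gamma(W;\lambda):=\frac1M\sum_{m=1}^M\big(y^m-\langle X^m,W\rangle\big)^2+\alpha\|W\|_F^2+\lambda\|W\|_1\quad\text{s.t.}\quad\operatorname{rank}(W)\le1.\tag{1}$$

The $\ell_1$ norm of a unit-rank tensor is the product of the $\ell_1$ norms of its factors, so one parameter $\lambda$ regularizes all modes. Their algorithm SURF, modelled on the stagewise LASSO [2], is designed to follow coordinate-wise minima of (1) as $\lambda$ decreases. It is natural to regard it as an affordable substitute for the global solution path. What does this substitution cost statistically?

For $s$-sparse factors, the LASSO rate is $s^N\log I/M$. The minimax benchmark is $s\log I/M$, which other methods reach under additional conditions, such as the presence of a large entry [3, 4, 5]. Combining the $\ell_1$ and nuclear norms does no better in order than using the better of the two [6, 7], but those lower bounds concern convex programs and do not cover an exact rank constraint. The closest work is by Chen et al. [8], on the multi-response matrix version of (1). They bound the error of the global minimizer by the product of the two sparsities, note the gap to their sum, and extend their bounds to local solutions. Zhang and Wang [9] observe that no statistical rate was proved for SURF, and analyze a different estimator. For other nonconvex estimators, local optima are known to share the guarantees of global ones [10], or to be suboptimal [11].

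In this paper we determine both rates. For signals with an entry of constant relative size, the worst-case squared errors under the best tuning have the following orders, each capped at one.

| Procedure | Squared error | Source |
|---|---|---|
| Global minimizer of (1) | $s^N\log I/M$ | Theorem 1 |
| SURF | $s^2\log I/M$ | Theorems 2 and 3 |
| Minimax benchmark | $s\log I/M$ | known |

Thus the product of sparsities cannot be removed from a bound on the global minimizer of (1), yet the stagewise path escapes it. For $N\ge3$ and $s^2\log I\ll M\ll s^N\log I$, SURF is consistent on signals for which no global minimizer is, at any $\lambda$. The results concern a unit-rank signal, isotropic Gaussian design and signal-to-noise ratio one. We do not analyze deflation.

## 2 Preliminaries on Tensors

We write $\circ$ for the tensor product. An *entry tensor* is a product $e_{i_1}\circ\cdots\circ e_{i_N}$ of standard basis vectors.

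**Definition 1 (Factor Masses).** Write a nonzero unit-rank tensor as $W=\theta\bar W$, where $\theta=\|W\|_F$, $\bar W=v_1\circ\cdots\circ v_N$ and $\|v_n\|_2=1$. Its masses are $a_n=\|v_n\|_1\ge1$. Put $a=a(W)=\max_na_n$ and $P=\prod_na_n$, so that $\|W\|_1=\theta P$.

**Definition 2 (Coordinate Directions).** Let $\bar W[n;h]$ be $\bar W$ with $v_n$ replaced by $h$, and put
$$D_{n,i}=(a_n/P)\,\bar W[n;e_i].$$
Then $\|D_{n,i}\|_1=1$ and $\|D_{n,i}\|_F=a_n/P$.

**Definition 3 (Angular Loss).** For a target with $\|W^*\|_F=1$, put $\ell(W)=\min_{x\in\mathbb R}\|xW-W^*\|_F^2$.

This is the squared sine of the angle to $W^*$, with $\ell(0)=1$. Our lower bounds are for $\ell$, so no rescaling of the estimate removes them.

## 3 Sparse Unit-Rank Tensor Regression

### 3.1 Model Formulation

Fix $N\ge2$. We observe
$$y^m=\langle X^m,W^*\rangle+\varepsilon^m,\qquad W^*=u_1\circ\cdots\circ u_N,\tag{2}$$
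where the $\varepsilon^m$ and all entries of the $X^m$ are independent standard normals. Each $u_n$ is a unit vector with at most $s$ nonzero entries. Let $\mu=\|W^*\|_\infty\ge s^{-N/2}$. We allow any $\alpha\in[0,1]$ and put $\beta=1+\alpha$.

Call $W^*$ *spread* if each $u_n$ has exactly $s$ nonzero entries, all of magnitude at least $1/(2\sqrt s)$, and $\|u_n\|_1\le0.9\sqrt s$. Our main example is $u\circ\cdots\circ u$, where
$$u=\frac{e_1+f}{\sqrt2},\qquad f=\frac{e_2+\cdots+e_s}{\sqrt{s-1}}.$$
It is spread for large $s$ and has $\mu=2^{-N/2}$.

Put $\rho=\sqrt{\log I/M}$. Throughout, we assume
$$s\ge C_0,\qquad C_0\,s\log I\le M\le I^{1/4}.\tag{3}$$
Positive constants $c,C$ depend only on $N$ unless stated otherwise, and $C_0$ is chosen last and sufficiently large. In particular, $1/s$, $1/I$ and $\rho\sqrt s$ are as small as needed. "With high probability" (w.h.p.) means with probability at least $1-C/I$.

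Let $AW=M^{-1/2}(\langle X^m,W\rangle)_m$, $z=M^{-1/2}(\varepsilon^m)_m$ and $b=AW^*+z$. Define
$$J(W)=\|b-AW\|_2^2+\alpha\|W\|_F^2,\qquad Q(H)=\|AH\|_2^2+\alpha\|H\|_F^2,$$
$$R(W)=A^\top(b-AW)-\alpha W,\qquad \Phi(W;\lambda)=J(0)-\Gamma(W;\lambda).$$
Then $\Gamma(W;\lambda)=J(W)+\lambda\|W\|_1$, and
$$J(W)-J(W+H)=2\langle R(W),H\rangle-Q(H).\tag{4}$$

### 3.2 One Parameter, Many Thresholds

We first describe the mechanism informally. With the other factors fixed, mode $n$ is thresholded at a level proportional to $\lambda P/a_n$. Near a spread signal, $\lambda\asymp\rho s^{-(N-1)/2}$ therefore suppresses the noise. A tensor supported on one fiber, $x\circ e_1\circ\cdots\circ e_1$, is thresholded only at level $\lambda$ and can fit the noise cheaply. The global minimizer must exclude this competitor. It needs $\lambda\gtrsim\rho$ and pays for that in bias.

SURF compares only neighboring tensors. On the true support, its $N$ thresholds differ by a factor of at most $\sqrt s$. This costs one extra factor of $s$ in squared error, regardless of $N$.

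## 4 Stagewise Unit-Rank Tensor Factorization

We restate Algorithm 1 of [1], with step size $\epsilon$ and their tolerance $\xi=\epsilon^2/2$. A *move* takes $W$ to $W\pm\epsilon D_{n,i}$. It is *backward* if $(v_n)_i\ne0$ and its sign is opposite to that of $(v_n)_i$. Its *gain* is the decrease in $J$. Ties are broken in one fixed order.

**Algorithm 1 (SURF).**

1. *Initialization.* Let $W_0$ minimize $J$ over $\pm\epsilon$ times the entry tensors. Set $\lambda_0=(J(0)-J(W_0))/\epsilon$, and stop if $\lambda_0\le0$. Otherwise repeat the following for $t=0,1,\dots$.
2. *Backward step.* Let $W'$ result from the backward move of largest gain. If $\Gamma(W';\lambda_t)\le\Gamma(W_t;\lambda_t)-\xi$, set $W_{t+1}=W'$ and $\lambda_{t+1}=\lambda_t$.
3. *Forward step.* Otherwise let $W'$ result from the move of largest gain $g$. Stop if $g\le\xi$. If $g>\xi$, set
$$W_{t+1}=W',\qquad\lambda_{t+1}=\min\Big\{\lambda_t,\ \frac{g-\xi}{\|W'\|_1-\|W_t\|_1}\Big\}.$$

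The denominator lies in $(0,\epsilon]$. Indeed, a best move with $g>\xi$ that does not raise the $\ell_1$ norm is backward and would have been accepted in step 2. Our stopping rule makes explicit the rule $\lambda\le0$ of [1]: a norm-increasing step makes $\lambda$ nonpositive exactly when $g\le\xi$.

If $W_T$ is the last iterate, put $\lambda_{T+1}=0$. Call $W_t$ a *knot* if $\lambda_{t+1}<\lambda_t$. Knots are the iterates addressed by the convergence theorem of [1].

For $S=S_1\times\cdots\times S_N$, the *run restricted to $S$* starts from the best entry in $S$ and uses only directions with $i\in S_n$. For $W$ supported on $S$, put
$$G(W)=\max_{n,\ i\in S_n}|\langle R(W),D_{n,i}\rangle|,\qquad G^{\rm out}(W)=\max_{n,\ i\notin S_n}|\langle R(W),D_{n,i}\rangle|.$$
Restricted runs are only a proof device, borrowed from the analysis of orthogonal matching pursuit [12].

## 5 Error Analysis

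All proofs are in Appendix A. Lemma 1 shows that fluctuations over unit-rank tensors are governed by the largest mass, although the penalty involves the product of the masses.

**Lemma 1.** *W.h.p. the following hold.*

*(a) $\|z\|_2\le1.1$, $\langle z,b\rangle\ge0.9$, $\|b\|_2^2\le3$, and $\|AE\|_2^2\le2$ for all entry tensors $E$.*

*(b) For all unit-rank $H$ with $\|H\|_F=1$,*
$$|\langle z,AH\rangle|+|\langle b,AH\rangle-\langle W^*,H\rangle|\le C\rho\,a(H).$$

*(c) For any two such tensors with $a(H),a(H')\le k\le1/\rho$, we have $|\langle AH,AH'\rangle-\langle H,H'\rangle|\le C\rho k$.*

Lemma 2 is a block form of the Gaussian quotient property, which goes back to Gluskin (see [13]). Lemma 3 uses it to rule out small tuning parameters. Define the $M\times I$ matrix $B$, with columns $B_j$, by $Bx=A(x\circ e_1\circ\cdots\circ e_1)$.

**Lemma 2.** *W.h.p., for every $r\in\mathbb R^M$ and every set $U$ of fewer than $\lfloor\sqrt I\rfloor$ indices,*
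$$\max_{j\notin U}|\langle B_j,r\rangle|\ge\rho\|r\|_2/4.$$
*Moreover, $Bx=b$ has a solution with $\|x\|_1\le8/\rho$ and $\|x\|_2^2\le CI^{-1/4}$.*

**Lemma 3.** *Let $W^*$ be spread and let $d_0>0$ be a sufficiently small constant. W.h.p., every global minimizer of (1) with $0<\lambda\le\rho/200$ has loss greater than $d_0^2$.*

These lemmas give the rate of the global path. The new part is the lower bound. The upper bound is the usual LASSO argument, as in [8].

**Theorem 1.** *If $W^*$ is spread, then w.h.p., for all $\lambda>0$ and all global minimizers $\widehat W$ of (1),*
$$\ell(\widehat W)\ge c\min\{1,s^N\rho^2\}.$$
*For every $W^*$ and a suitable $\lambda\asymp\rho$, w.h.p. $\ell(\widehat W)\le C\min\{1,s^N\rho^2\}$.*

We now turn to SURF. Parts (a) and (b) of the next lemma are the descent properties of [1, 2]. Part (c) is what lets us dispense with a warm start: it prevents the path from losing the correlation found in its first step. Write $\Phi_t=\Phi(W_t;\lambda_t)$.

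**Lemma 4.** *Suppose Lemma 1(a) holds. Every restricted run with $\lambda_0>0$ has the following properties.*

*(a) For $t<T$, $\Phi_{t+1}\ge\Phi(W_t;\lambda_{t+1})+\xi\ge\Phi_t+\xi$. Hence $\Phi_t\ge t\xi$, no iterate is zero, and $T\le6/\epsilon^2$.*

*(b) At a knot, $G(W_t)\le\lambda_{t+1}/2+2\epsilon$.*

*(c) $\Phi_t\ge(\lambda_0-\lambda_t)^2/169$.*

*(d) If $G(W_t)\ge7G^{\rm out}(W_t)$, the unrestricted algorithm in state $(W_t,\lambda_t)$ acts exactly as the restricted one does.*

For the next two results, put
$$\bar\rho^{\,2}=\frac{\log I+\min\{s,\log(1/\epsilon)\}}{M}$$
and assume, for a sufficiently small constant $c_*$,
$$0<\epsilon\le\rho s^{-(N-1)/2},\qquad\bar\rho\,\min\{s/\mu,\ s^{N/2}\}\le c_*.\tag{5}$$
For polynomially small steps, $\bar\rho\asymp\rho$, and the second condition reads $M\gtrsim\min\{s^2/\mu^2,s^N\}\log I$.

**Lemma 5.** *Fix $K\ge1$ and assume (5), with $c_*$ depending also on $K$. Restrict the run to $S_n=\operatorname{supp}u_n$. On the event of Lemma 1, it starts as the unrestricted run does, with $\lambda_0\ge\mu$. Every iterate $W$ with $G(W)\le K\bar\rho\,a/P$ satisfies*
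$$\|\beta W-W^*\|_F\le CK\bar\rho\sqrt s\ \frac{\max_na_n}{\min_na_n}.$$

**Theorem 2.** *Under (5), w.h.p. some iterate of SURF satisfies*
$$\|\beta W_t-W^*\|_F^2\le Cs^2\bar\rho^{\,2}.$$
*If $W^*$ is spread, then w.h.p. some knot satisfies $\|\beta W_t-W^*\|_F^2\le Cs\bar\rho^{\,2}$.*

The exponent two cannot be improved by any stopping rule.

**Theorem 3.** *Fix $\kappa>0$, on which the constants may depend. Let $I^{-\kappa}\le\epsilon\le\rho$, and if $\alpha>0$ assume also $\epsilon\ge3I^{-1/4}$. There is a signal with $\mu\ge0.7$ for which, w.h.p., every iterate of SURF satisfies*
$$\ell(W_t)\ge c\min\{1,s^2\rho^2\}.$$

**Comparison of the paths.** Over the class $\mu\ge2^{-N/2}$, these theorems give the first two rows of the table. Step sizes meeting both sets of conditions exist if $\alpha=0$ (take $\kappa=N$), and for every $\alpha$ if $Ms^{N-1}\le\sqrt I$.

The separation persists as $\epsilon\to0$. Take $W^*=u\circ\cdots\circ u$ and $M\ge Cs^2(s+\log I)$. For each sufficiently small $\epsilon$, w.h.p. some knot has loss at most $Cs(s+\log I)/M$. By (3), this is less than half the lower bound of Theorem 1, even for $N=2$. That knot is therefore separated from the entire global path by an angle bounded below independently of $\epsilon$. Hence "coordinate-wise minimum" in the convergence theorem of [1] cannot be strengthened to "global minimum".

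## Appendix A: Proofs

### A.1 Proof of Lemma 1

Part (a) follows from Bernstein's inequality and a union bound, which also give $\langle b,AW^*\rangle=1+O(\rho)$.

Let $w(\cdot)$ denote Gaussian width. For $x_n\in[-1,1]$ we have $1-\prod_n x_n\le\sum_n(1-x_n)$. Hence unit vectors satisfy
$$\|h_1\circ\cdots\circ h_N-h_1'\circ\cdots\circ h_N'\|_F^2\le\sum_n\|h_n-h_n'\|_2^2.$$
By the Sudakov–Fernique inequality, the width of a set of products of unit vectors is at most the sum of the widths of the factor sets. So the set $\mathcal T_k$ of normalized unit-rank tensors with $a\le k$ has width at most $Ck\sqrt{\log I}$.

Given $z$, the tensor $A^\top z$ is $\|z\|_2M^{-1/2}$ times a standard Gaussian tensor. Given $(z,AW^*)$, the tensor $A^\top b-\langle b,AW^*\rangle W^*$ is $\|b\|_2M^{-1/2}$ times a standard Gaussian tensor projected orthogonally to $W^*$. Gaussian concentration over $\mathcal T_k$, for dyadic $k\le2\sqrt I$, gives (b).

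For (c), we use the matrix deviation inequality [15, Section 9.1]. For a symmetric set $\mathcal T$ of radius at most 2, with probability at least $1-2e^{-x^2}$,
$$\sup_{H\in\mathcal T}\big|\|AH\|_2-\|H\|_F\big|\le C\,(w(\mathcal T)+x)/\sqrt M.$$
Apply it to $\mathcal T_k+\mathcal T_k$ for dyadic $k$, with $x=2\sqrt{\log I}$, and polarize. ∎

We record two consequences. If $H$ is unit-rank, $\|H\|_F=1$, $\theta\le6$ and $a(W),a(H)\le k\le1/\rho$, then
$$|\langle R(W),H\rangle-\langle W^*-\beta W,H\rangle|\le C\rho k.\tag{6}$$

Next let $a(W)\le\sqrt s$ and $\gamma=\langle\bar W,W^*\rangle$. In the identity
$$\Phi(W;\lambda)=2\theta\langle b,A\bar W\rangle-\theta^2Q(\bar W)-\lambda\theta P,$$
we have $\langle b,A\bar W\rangle=\gamma+O(\rho a)$ and $Q(\bar W)=\beta+O(\rho a)\ge0.9$. If $\lambda\ge0$ and $\Phi(W;\lambda)\ge0$, it follows that
$$\theta\le3,\qquad2\gamma\ge(\lambda-C\rho)P,\qquad\gamma\ge0.9\sqrt{\Phi(W;\lambda)}-C\rho\sqrt s.\tag{7}$$
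The second inequality uses $a\le P$, and the third comes from maximizing the quadratic in $\theta$.

### A.2 Proof of Lemma 2

Choose $q=\lfloor\sqrt I\rfloor$ disjoint blocks of $q$ columns. For a fixed unit vector $r$, the events $|\langle B_j,r\rangle|\ge\rho/2$ are independent, each with probability at least $I^{-1/6}$. All of them fail on a given block with probability at most $\exp(-I^{1/3}/2)$.

The unit sphere has a $\rho/8$-net of size at most $(24/\rho)^M\le\exp(I^{1/4}\log I)$. Since $\|B_j\|_2\le2$, w.h.p. every block satisfies $\max_j|\langle B_j,r\rangle|\ge\rho\|r\|_2/4$ for all $r$. The set $U$ misses some block, which proves the first claim.

By duality, the symmetric convex hull of each block contains the ball of radius $\rho/4$. So each block supports a solution of $Bx=b$ with $\|x\|_1\le8/\rho$. The average of these solutions has squared Euclidean norm at most $64/(\rho^2q)\le CI^{-1/4}$. ∎

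### A.3 Proof of Lemma 3

Let $W$ be unit-rank with $\ell(W)=d^2\le d_0^2$. Then $|\langle v_n,u_n\rangle|\ge1-d^2$. Since $W^*$ is spread, for suitable signs,
$$\|\pm v_n-u_n\|_2\le\sqrt2\,d,\qquad a_n\ge\sqrt s/4,\qquad a\le4P/\sqrt s.\tag{8}$$

Suppose $W$ is a global minimizer with $\lambda\le\rho/200$. Let $F=x\circ e_1\circ\cdots\circ e_1$, with $x$ from Lemma 2. Then $\Gamma(W;\lambda)\le\Gamma(F;\lambda)\le1/16$, so $\|b-AW\|_2\le1/4$. Lemma 1 gives
$$\tfrac12\le\langle z,AW\rangle\le C\rho\theta a\le C\rho\|W\|_1/\sqrt s.$$
Thus $\|W\|_1>8/\rho\ge\|F\|_1$. As $F$ has zero residual, this is a contradiction when $\alpha=0$. When $\alpha>0$, it forces $\theta^2\le\|F\|_F^2\le CI^{-1/4}$, and we construct a better competitor.

For dyadic $k\le10\sqrt I$, let
$$V_k=\{x\in\mathbb R^I:\|x\|_1\le k,\ \|x\|_2\le2d_0\},\qquad\omega_k=w(V_k)/\sqrt M.$$
W.h.p. the following two facts hold for all these $k$.

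- By the width comparison in A.1, $|\langle z,AH\rangle|\le C(\omega_k+\rho)$ for every product $H$ of unit vectors $h_n\in u_n+V_k$.
- We have $\min_{\|r\|_2=1}\max_{x\in V_k}\langle r,Bx\rangle\ge\omega_k-C$. Indeed, Gordon's inequality [14] bounds the expectation of the left side below by $\omega_k$ minus the radius of $V_k$, and Gaussian concentration applies.

Choose $5a\le k<10a$. By (8), $\pm v_n\in u_n+V_k$. Since $\langle z,A\bar W\rangle\ge1/(2\theta)$ and $\theta$ is small, the first fact gives $\omega_k\ge c/\theta$. By the second, $B(V_k)$ contains a centered ball of radius $c/\theta$, with a smaller $c$. Hence $Bx=b$ for some $x\in C\theta V_k$, where $C$ does not depend on $d_0$. This solution has
$$\|x\|_1\le C\theta a<\|W\|_1,\qquad\|x\|_2\le Cd_0\theta<\|W\|_F.$$
Its fiber tensor has a smaller objective than $W$, a contradiction. ∎

### A.4 Proof of Theorem 1

*Lower bound.* Let $W$ be a global minimizer with $\ell(W)=d^2$. We may assume $d\le d_0$. Then (8) holds, and $\lambda>\rho/200$ by Lemma 3. From $\Phi(W;\lambda)\ge0$ and Lemma 1(b),
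$$\theta Q(\bar W)+\lambda P\le2+C\rho a\le2+C\lambda P/\sqrt s.$$
So $\lambda P\le3$ and $\rho a\le C/\sqrt s$. Lemma 1(c) now gives $Q(\bar W)\ge1/2$, and hence $\theta\le6$.

Let $n$ be a mode of least mass and $U=\operatorname{supp}u_n\cap\operatorname{supp}v_n$. Let $v$ and $\zeta$ be the restrictions of $v_n$ and $\operatorname{sign}(v_n)$ to $U$. By (8) and the spread condition,
$$\|\zeta\|_2^2\ge(1-8d^2)s,\qquad\frac{\langle\zeta,v\rangle}{\|v\|_2}\le\frac{0.9+\sqrt2d}{1-\sqrt2d}\sqrt s.$$
For small $d_0$, there is therefore a unit vector $h$ supported on $U$, orthogonal to $v_n$, with $\langle\zeta,h\rangle\ge\sqrt s/3$.

Put $H=\bar W[n;h]$. The line $W+xH$ is feasible, and the objective along it is differentiable at $x=0$. Optimality gives
$$2\langle R(W),H\rangle=\lambda(P/a_n)\langle\zeta,h\rangle\ge c\rho\,a\,s^{(N-1)/2},$$
because $P/a_n\ge a(\sqrt s/4)^{N-2}$. On the other hand, $H\perp W$, so $|\langle W^*-\beta W,H\rangle|\le d$. By (6) with $k=4a$, the left side is at most $2d+C\rho a$. Therefore
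$$2d\ge\rho a\,(cs^{(N-1)/2}-C)\ge c'\rho s^{N/2}.$$

*Upper bound.* We may assume $s^{N/2}\rho\le c$, since $\ell\le1$. The entries of $R(W^*/\beta)$ are centered, and Bernstein's inequality bounds them all by $C\rho$ w.h.p. Take $\lambda=4C\rho$, $H=\widehat W-W^*/\beta$ and $S=\operatorname{supp}W^*$. As $W^*/\beta$ is feasible, (4) gives
$$Q(H)\le\tfrac\lambda2\big(3\|H_S\|_1-\|H_{S^c}\|_1\big).$$
In particular, $\|H\|_1\le4s^{N/2}\|H\|_F$. By [16], w.h.p. $\|AH\|_2\ge\|H\|_F/4-C\rho\|H\|_1$ for all tensors $H$. Together these yield $\|H\|_F\le Cs^{N/2}\rho$. ∎

### A.5 Proof of Lemma 4

Lemma 1(a) implies $Q(H)\le3\|H\|_1^2$. By (4), the best restricted move has gain $g\ge2\epsilon G-3\epsilon^2$.

(a) The first inequality is the acceptance test for a backward step, and follows from the definition of $\lambda_{t+1}$ for a forward step. The rest follows from $\lambda_{t+1}\le\lambda_t$, $\Phi_0=0$ and $\Phi_t\le J(0)\le3$.

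(b) At a knot, including the last iterate, $g-\xi\le\epsilon\lambda_{t+1}$. Combine this with the lower bound on $g$.

(c) Consider a knot and put $\sigma=\|W_t\|_1$. The tensor $W_t/\sigma$ is a convex combination of the $\pm D_{1,i}$ with $i\in S_1$, so $\langle R(W_t),W_t\rangle\le\sigma G$. By (b),
$$\Phi(W_t;\lambda_{t+1})=2\langle R(W_t),W_t\rangle+Q(W_t)-\lambda_{t+1}\sigma\le4\epsilon\sigma+3\sigma^2.$$
If $t\ge1$, the left side is at least $\epsilon^2/2$, which forces $\sigma\ge\epsilon/9$. If $t=0$, then $\sigma=\epsilon$. In both cases the left side is at most $39\sigma^2$. It equals $\Phi_t+\sigma(\lambda_t-\lambda_{t+1})$, so
$$\sqrt{\Phi(W_t;\lambda_{t+1})}-\sqrt{\Phi_t}\ge\frac{\lambda_t-\lambda_{t+1}}{2\sqrt{39}}\ge\frac{\lambda_t-\lambda_{t+1}}{13}.$$
Sum over the knots and use (a).

(d) The two algorithms have the same backward moves. A move leaving $S$ gains at most $2\epsilon G^{\rm out}$. If this is at most $\xi$, such a move is not taken and does not prevent stopping. Otherwise $\epsilon<4G^{\rm out}$, and $g\ge14\epsilon G^{\rm out}-3\epsilon^2>2\epsilon G^{\rm out}$. ∎

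### A.6 Proof of Lemma 5

Condition (5) implies $\bar\rho\le c_*\mu$ and $\bar\rho s\le c_*$. By Lemma 1, the better initial sign at an entry tensor $E$ has gain $2\epsilon(|\langle W^*,E\rangle|+O(\rho))$. So the best entry lies in $S$, and $\lambda_0\ge\mu$.

*Step 1: a gradient inequality.* Let $W\ne0$ be unit-rank and supported on $S$, with $\theta\le3$. Its masses are at most $\sqrt s$. Put
$$\gamma=\langle\bar W,W^*\rangle,\quad\gamma_n=|\langle v_n,u_n\rangle|,\quad\gamma_{-n}=\prod_{m\ne n}\gamma_m,\quad\Delta=\|\beta W-W^*\|_F.$$
The functional $h\mapsto\langle W^*-\beta W,\bar W[n;h]\rangle$ is represented by a vector supported on $S_n$, of squared norm
$$\tau_n^2=(\gamma-\beta\theta)^2+(1-\gamma_n^2)\gamma_{-n}^2.$$
Apply (6) with $h$ the unit vector in that direction. Since $\bar W[n;h]=(P/a_n)\sum_ih_iD_{n,i}$,
$$\tau_n\le\sqrt s\,(GP/a_n+C\rho).\tag{9}$$
Also,
$$\Delta^2=(\gamma-\beta\theta)^2+1-\gamma^2\le(\gamma-\beta\theta)^2+\sum_n(1-\gamma_n^2).\tag{10}$$
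Hence $\gamma^2\Delta^2\le\sum_n\tau_n^2$. Every iterate has $\theta\le3$ by (7), so an iterate $W_t$ as in the lemma satisfies
$$|\gamma|\Delta\le CK\bar\rho\sqrt s\,\frac{a}{\min_na_n}\le CK\bar\rho s.\tag{11}$$
We show below that $\gamma\ge\mu/40$ if $\bar\rho s\le c_*\mu$, and that $\gamma\ge1/4$ if $\bar\rho s^{N/2}\le c_*$. In either case, (11) gives $\Delta\le1/2$. Then $\gamma^2\ge3/4$ by (10), and a second use of (11) proves the lemma.

*Step 2: the case $\bar\rho s\le c_*\mu$.* If $\lambda_t\ge\mu/2$, the second inequality of (7) gives $\gamma\ge\mu/8$. Otherwise Lemma 4(c) gives $\sqrt{\Phi_t}\ge\mu/26$, and the third inequality of (7) gives $\gamma\ge\mu/40$.

*Step 3: the case $\bar\rho s^{N/2}\le c_*$.* Let $\Lambda=c_1s^{-N/2}\le\lambda_0$ for a small constant $c_1$. Take $c_*$ small enough that $K\bar\rho$, $4\epsilon$ and $2C\rho$ are at most $\Lambda$. We claim that every nonzero unit-rank $W$ supported on $S$ satisfies
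$$\Phi(W;\Lambda)\ge0\ \text{ and }\ G(W)\le\Lambda\quad\Longrightarrow\quad\Phi(W;\Lambda)\ge1/4.\tag{12}$$

Under these hypotheses, (7) and (9) give $\gamma\ge\Lambda P/4$ and $\tau_n\le2\sqrt s\,\Lambda P/a_n$. If $\gamma_n\le1/2$, then
$$\tau_n\ge\frac{\gamma}{2\gamma_n}\ge\frac{\Lambda P}{8\gamma_n},\qquad\text{so}\qquad a_n\le16\sqrt s\,\gamma_n.$$
The last inequality is trivial if $\gamma_n>1/2$, so it holds in every mode. Substituting it into the upper bound on $\tau_n$ gives $\tau_n\le16^Nc_1\gamma_{-n}$. Thus $(\gamma-\beta\theta)^2$ and every $1-\gamma_n^2$ are at most $(16^Nc_1)^2$. By (10), $\Delta\le0.1$ for small $c_1$. Consequently
$$\Phi(W;\Lambda)\ge(1-\Delta^2)/\beta-C\rho\sqrt s-3c_1\ge1/4,$$
which proves (12).

If $\lambda_t\ge\Lambda$, apply (12) to $W_t$. Otherwise take the earlier knot $t'$ with $\lambda_{t'+1}<\Lambda\le\lambda_{t'}$. By Lemma 4(b), (12) applies to it, and Lemma 4(a) gives $\Phi_t\ge\Phi(W_{t'};\Lambda)\ge1/4$. In both cases, (7) gives $\gamma\ge1/4$ at $W_t$. ∎

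### A.7 Proof of Theorem 2

Restrict the run to $S=\operatorname{supp}W^*$. We first show that, for some $C_1\ge1$, w.h.p. all its iterates satisfy
$$G^{\rm out}(W_t)\le C_1\bar\rho\,a/P.\tag{13}$$

Condition on $b$ and the design entries in $S$, which determine this run. For $i\notin S_n$, the variable $\langle R(W_t),D_{n,i}\rangle$ is centered normal with variance $\|b-AW_t\|_2^2(a_n/P)^2/M$. When $\|b\|_2^2\le3$, the argument for Lemma 4(a) gives $\|b-AW_t\|_2^2\le3$ and $T\le6/\epsilon^2$. A union bound proves (13) with $\sqrt{\log(I/\epsilon)/M}$ in place of $\bar\rho$.

Alternatively, fix $i$. The normalized unit-rank tensors whose $m$th factor is supported on $S_m\cup\{i\}$ for every $m$ have width at most $N\sqrt{s+1}$. On these sets, simultaneously for all $i$, the argument of A.1 gives (6) with error $C\sqrt{(s+\log I)/M}$. Since $\langle W^*-\beta W_t,D_{n,i}\rangle=0$ for $i\notin S_n$, this proves (13) with that quantity in place of $\bar\rho$. The smaller of the two bounds is (13).

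Take $K=4^NC_1$, and call an iterate *good* if $G\le K\bar\rho\,a/P$. If SURF first departs from the restricted run at $W_t$, then $W_t$ is good by Lemma 4(d) and (13). If it never departs, its last iterate is good, because $G\le2\epsilon$ there and $a/P\ge s^{-(N-1)/2}$. Lemma 5 and $1\le a_n\le\sqrt s$ prove the first assertion.

Now let $W^*$ be spread. For small $c_*$, every good iterate has loss at most $d_0^2$, so its masses lie in $[\sqrt s/4,\sqrt s]$ by (8). Lemma 5 then bounds its squared error by $Cs\bar\rho^{\,2}$. It remains to find a good knot of SURF.

Put $\lambda^*=K\bar\rho s^{-(N-1)/2}\le\lambda_0$. The restricted knot $t'$ with $\lambda_{t'+1}<\lambda^*\le\lambda_{t'}$ is good by Lemma 4(b). It is a knot of SURF unless the runs part at some $t\le t'$. In that case $W_t$ is good, and SURF takes a move leaving $S$. This move raises the $\ell_1$ norm by exactly $\epsilon$. By (13) and $a/P\le(4/\sqrt s)^{N-1}$, the new tuning parameter is at most $2G^{\rm out}(W_t)\le\lambda^*/2<\lambda_t$. So $W_t$ is a good knot of SURF. ∎

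### A.8 Proof of Theorem 3

With $u$ and $f$ as in Section 3.1, let $\eta=c_2\min\{1,s\rho\}$ for a small constant $c_2$, and take
$$W^*=u\circ\big(\sqrt{1-\eta^2}\,e_1+\eta f\big)\circ e_1\circ\cdots\circ e_1.$$
Then $\mu\ge0.7$. Every tensor supported on the fiber $S=\{1,\dots,I\}\times\{1\}\times\cdots\times\{1\}$ has loss at least $\eta^2$. We show that SURF never leaves this fiber.

Entries of $W^*$ outside $S$ are at most $\eta$, so the first step lies in $S$ and $\lambda_0>0$, as in A.6. By Lemma 4(d), it suffices to prove $G\ge7G^{\rm out}$ throughout the restricted run.

Let $Y$ be the part of $W^*$ outside $S$ and put $\tilde z=z+AY$. W.h.p. $\|\tilde z\|_2\le2$. The restricted run is determined by $(B,\tilde z)$. Given these, for any $H$ supported outside $S$ with $\|H\|_F=1$, the vector $AH$ is Gaussian with mean $\langle Y,H\rangle\tilde z/(1+\eta^2)$ and covariance at most $1/M$ times the identity.

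The directions leaving $S$ are $H/a_1$, where $H=\bar W_t[n;e_i]$ with $n\ge2$ and $i\ne1$. They satisfy $\langle W_t,H\rangle=0$ and $|\langle Y,H\rangle|\le\eta/\sqrt{s-1}$. Write $r=b-AW_t$. A union bound over at most $7NI^{1+2\kappa}$ pairs of times and directions gives, w.h.p.,
$$G^{\rm out}(W_t)\le\frac{C\|r\|_2}{a_1}\Big(\frac\eta{\sqrt s}+\rho\Big)\qquad\text{for all }t.\tag{14}$$

*Case $a_1\ge\sqrt s/100$.* Here (14) gives $G^{\rm out}\le C(c_2+s^{-1/2})\rho\|r\|_2$. We have $|\langle R(W_t),D_{1,j}\rangle|=|\langle B_j,r\rangle|$ whenever $\alpha=0$ or coordinate $j$ of $W_t$ is zero. If $\alpha>0$, the number of nonzero coordinates is at most $1+6/\epsilon^2<\lfloor\sqrt I\rfloor$. In either case Lemma 2 gives $G\ge\rho\|r\|_2/4$. So $G\ge7G^{\rm out}$ for small $c_2$ and large $C_0$.

*Case $a_1<\sqrt s/100$.* By (7), $\theta\le3$. For $H=f\circ e_1\circ\cdots\circ e_1$,
$$\langle W^*,H\rangle\ge0.7,\qquad\beta|\langle W_t,H\rangle|\le6a_1/\sqrt{s-1}\le0.1.$$
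By (6), $\langle R(W_t),H\rangle\ge1/2$, so $G\ge1/(2\sqrt s)$. Since $\|r\|_2^2\le3$, (14) gives $G^{\rm out}\le C(c_2+\rho\sqrt s)/\sqrt s$. Again $G\ge7G^{\rm out}$. ∎

## References

[1] L. He, K. Chen, W. Xu, J. Zhou and F. Wang. Boosted sparse and low-rank tensor regression. *NeurIPS*, 2018. arXiv:1811.01158.

[2] P. Zhao and B. Yu. Stagewise lasso. *JMLR* 8, 2007.

[3] K. Lee, Y. Wu and Y. Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Trans. Inf. Theory* 64, 2018.

[4] J. Geppert, F. Krahmer and D. Stöger. Sparse power factorization: balancing peakiness and sample complexity. arXiv:1804.09097.

[5] A. Zhang, Y. Luo, G. Raskutti and M. Yuan. ISLET: fast and optimal low-rank tensor regression via importance sketching. arXiv:1911.03804.

[6] S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753.

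[7] E. Richard, G. Obozinski and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

[8] K. Chen, R. Dong, W. Xu and Z. Zheng. Fast stagewise sparse factor regression. *JMLR* 23(271), 2022. Earlier version: arXiv:2003.07898.

[9] J. Zhang and B. Wang. Fast and scalable estimator for sparse and unit-rank higher-order regression models. arXiv:1912.01450.

[10] P.-L. Loh and M. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR* 16, 2015.

[11] Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11, 2017.

[12] J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory* 53, 2007.

[13] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10, 2010.

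[14] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11, 2010.
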